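# Dominance and Lifting in Branch-and-Cut, with Application to Random Knapsack Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischetti, Ljubić, Monaci, and Sinnl strengthened the interdiction-cut formulation of knapsack interdiction with modified cuts, lifted cuts, and dominance inequalities. We study how these ingredients change the growth rate of the branch-and-cut tree. Our instances have $n$ items, independent uniform data, and capacities proportional to $n$. Our measure is the size of the smallest tree that proves optimality when all inequalities of the chosen families are present. If the follower capacity is below an explicit threshold, then with high probability this size is $2^{\Theta(n)}$ with interdiction cuts alone, $2^{\Theta(n^{2/3})}$ when dominance inequalities are added, and $2^{n^{1/2+o(1)}}$ when lifted cuts are added as well. The three lower bounds hold for general disjunctions, and the last one holds for all cuts justified by one-for-one exchanges of items. In an explicit part of this parameter range, we also show that modified and lifted cuts without dominance inequalities leave the size at $2^{\Theta(n)}$. Above the threshold, dominance inequalities give polynomial trees with probability arbitrarily close to one, whereas interdiction cuts alone, with branching on variables, remain exponential up to a second threshold.

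**Keywords:** interdiction games • branch-and-cut • dominance inequalities • probabilistic analysis • minimax matching

## 1. Introduction and Problem Definition

In an interdiction game, a leader spends a budget to remove resources, and a follower then makes the best use of what is left. The standard test case is the *knapsack interdiction problem* (KIP) of DeNegre (2011), which is $\Sigma_2^p$-hard (Caprara et al. 2014). Fischetti et al. (2019) solve it by branch-and-cut, adding three families of inequalities to the basic interdiction cuts. In their experiments, modified cuts hardly affect the running time. Dominance inequalities and then lifted cuts reduce the largest running time from about 1,000 seconds to 160 and to 80. In this article, we ask whether such ingredients only save constant factors or change the growth rate of the tree.

Item $j\in\{1,\dots,n\}$ has an interdiction cost $a_j$, a weight $q_j$, and a profit $d_j$. A *policy* $x\in\{0,1\}^n$ interdicts the items with $x_j=1$ and leaves the others *available*. We write $z=1-x$ and $q(S)=\sum_{j\in S}q_j$, and similarly for other data. KIP asks for

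$$\mathrm{OPT}=\min\{\Phi(x): x\in\{0,1\}^n,\ a^Tx\le a_0\},\qquad \Phi(x)=\max\{d(S): q(S)\le q_0,\ z_j=1\ \forall j\in S\}.$$

The single-level formulation minimizes $w$ subject to the budget constraint and the *interdiction cuts*

$$w\ge \sum_{j\in S}d_jz_j\qquad\text{for all } S \text{ with } q(S)\le q_0. \tag{1}$$

Given such an $S$, take disjoint pairs $(i_k,j_k)$ with $i_k\in S$, $j_k\notin S$, and $q_{i_k}\ge q_{j_k}$. The *modified cuts* (family $\mathsf M$) are

$$w\ge \sum_{j\in S}d_jz_j+\sum_k d_{j_k}(z_{j_k}-z_{i_k}). \tag{2}$$

If in addition $d_{i_k}<d_{j_k}$ for all $k$, one obtains the *lifted cuts* (family $\mathsf L$)

$$w\ge \sum_{j\in S}d_jz_j+\sum_k (d_{j_k}-d_{i_k})z_{j_k}. \tag{3}$$

Item $i$ *dominates* item $j$ if $a_i\le a_j$, $q_i\le q_j$, and $d_i\ge d_j$. The *dominance inequalities* (family $\mathsf D$) are

$$x_j\le x_i\qquad\text{whenever } i \text{ dominates } j. \tag{4}$$

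**Definition 1.** A *setting* $\mathcal F$ is a subset of $\{\mathsf M,\mathsf D,\mathsf L\}$. The linear program (LP) of a node minimizes $w$ over $x\in[0,1]^n$ subject to the budget constraint, the branching constraints, all cuts (1), and all inequalities in $\mathcal F$. A node is *closed* if its LP is infeasible or has value at least OPT. We denote by $T_{\mathcal F}$ the least number of nodes of a tree that branches on variables $x_j$ and has only closed leaves.

A lower bound on $T_{\mathcal F}$ thus applies to all branching, separation, and primal heuristics that use these families. An upper bound asserts that a small tree exists, with branching allowed on any unfixed variable. A *general tree* may branch on any disjunction $\pi^Tx\le\pi_0\ \vee\ \pi^Tx\ge\pi_0+1$ with integer $(\pi,\pi_0)$.

We use the continuous version of the benchmark distribution of Caprara et al. (2016).

**Assumption 1.** *The points $(a_j,q_j,d_j)$ are independent and uniform in $[0,1]^3$. Moreover, $a_0=\alpha n$ and $q_0=\beta n$ for fixed $\alpha,\beta\in(0,1/2)$.*

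Exact algorithms for KIP, including the later and faster ones of Della Croce and Scatamacchia (2020) and Weninger and Fukasawa (2025), have been compared mainly by experiment. Approximation guarantees were given by Chen et al. (2022) and Weninger (2026). For single-level random packing problems with a fixed number of constraints, the integrality gap is tiny (Lueker 1982, Dyer and Frieze 1989) and branch-and-bound trees are polynomial (Dey et al. 2023a, Borst et al. 2023). Dey et al. (2026) extend this line of work to dual decomposition. Exponential lower bounds are known for random knapsacks with very large coefficients (Chvátal 1980), and for general trees on specially constructed polytopes (Dey et al. 2023b). We know of no earlier bounds on $T_{\mathcal F}$ for random instances.

### 1.1. Our Contribution

Let $(a,q,d)$ be uniform in the cube, and define $\mu_0$ by $\mathbb E[a;\ d>\mu_0a]=\alpha$. Put

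$$\beta_1=\tfrac12\Pr(d\le\mu_0a),\qquad \beta_2=\tfrac12\,\mathbb E\min\{1,\mu_0a/d\}.$$

For $\alpha\ge1/6$, this gives $\mu_0=3/2-3\alpha$, $\beta_1=\mu_0/4$, and $\beta_2=\mu_0(3-2\ln\mu_0)/8$. For $\alpha\le1/6$, it gives $\mu_0=(6\alpha)^{-1/2}$, $\beta_1=1/2-1/(4\mu_0)$, and $\beta_2=1/2-1/(8\mu_0)$. When $\alpha=\beta$, as in the benchmark, the thresholds lie at $3/7$ and about $0.602$ of the expected total weight.

Table 1 summarizes our results. The superpolynomial entries hold with high probability (w.h.p.), that is, with probability tending to one. "Polynomial" means that for every $\varepsilon>0$ there is a $K$ such that the size is at most $n^K$ with probability at least $1-\varepsilon$ for large $n$.

**Table 1.** The Tree Size $T_{\mathcal F}$ Under Assumption 1

| Setting | $\beta<\beta_1$ | $\beta_1<\beta<\beta_2$ | $\beta>\beta_2$ |
|---|---|---|---|
| $\emptyset$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | polynomial |
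| $\mathsf D$ | $2^{\Theta(n^{2/3})}$ | polynomial | polynomial |
| $\mathsf{DL}$ or $\mathsf{MDL}$ | $2^{n^{1/2+o(1)}}$ | polynomial | polynomial |

The main result is the column $\beta<\beta_1$. Its lower bounds hold for general trees, and the last one holds for a much larger class of *exchange cuts*. No further refinement of one-for-one exchanges can therefore improve the exponent $1/2$.

We also prove that $T_{\mathsf{ML}}=2^{\Theta(n)}$ w.h.p. if $\beta<\beta_1$ and either $\alpha\ge1/6$ or $\alpha=\beta>1/72$. In this range, lifted cuts leave the exponent unchanged on their own, yet lower it in the presence of dominance inequalities. All results are asymptotic, and the constants are not meant to predict running times at benchmark sizes.

### 1.2. Outline

Section 2 describes the near-optimal policies. Sections 3 and 4 prove the lower and upper bounds for $\beta<\beta_1$. Section 5 treats larger capacities, and Section 6 lists open cases.

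## 2. Multipliers and Near-Optimal Policies

Throughout, $L=\ln n$ and $\eta=L/\sqrt n$, and $n$ is large. The positive constants $c,C$ depend only on $\alpha,\beta$ and may change from line to line.

We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). It implies that w.h.p., for all regions $R\subseteq[0,1]^3$ defined by at most 20 linear inequalities, the number of items in $R$ is

$$n\operatorname{vol}(R)\pm C\big(\sqrt{nL\operatorname{vol}(R)}+L\big). \tag{5}$$

By integration over level sets, the sum of a bounded affine function over the items in $R$ is then within $Cn\eta$ of its mean. We assume from now on that (5) holds and that all item coordinates lie in $[n^{-2},1-n^{-2}]$, which is also true w.h.p.

Dualizing the follower's constraint is a standard device (e.g., Caprara et al. 2016, Weninger 2026). For multipliers $\ell,\nu\ge0$, let $t_j=d_j-\ell q_j$ and $s_j=t_j^+-\nu a_j$, and define

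$$\Psi(x)=\ell q_0+\sum_jt_j^+z_j,\qquad \Lambda(\ell,\nu)=\ell q_0-\nu a_0+\sum_j\min\{t_j^+,\nu a_j\}.$$

The *threshold policy* interdicts the items with $s_j>0$. A binary value of $x_j$ is *wrong* if it differs from this policy, and $G(x)$ is the sum of $|s_j|$ over the wrong values of $x$. Checking term by term gives

$$\Psi(x)=\Lambda(\ell,\nu)+\nu(a_0-a^Tx)+G(x). \tag{6}$$

By LP duality, $\Phi(x)\le\Psi(x)$ for every $\ell$. Let $\ell_x$ be an optimal multiplier for the continuous relaxation of the follower problem. Then $\ell_x\le1/\beta$, and

$$\Phi(x)\ge\Psi(x)-1\qquad\text{for }\ell=\ell_x. \tag{7}$$

Let $f=\mathbb E\Lambda/n$. Then $\partial_\nu f=A-\alpha$ and $\partial_\ell f=\beta-B$, where

$$A(\ell,\nu)=\mathbb E[a;\,s>0]=\mathbb E[a(1-\ell q-\nu a)^+],$$
$$B(\ell,\nu)=\mathbb E[q;\,s\le0<t]=\mathbb E[q\min\{\nu a,(1-\ell q)^+\}].$$

On bounded sets, $-\partial_\ell A$, $-\partial_\nu A$, and $\partial_\nu B$ lie between positive constants. Since $B$ is nonincreasing in $\ell$, the function $f$ is convex in $\ell$. It is concave in $\nu$.

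If $\beta>\beta_1$, put $(\lambda,\mu)=(0,\mu_0)$. If $\beta<\beta_1$, follow the curve $A=\alpha$ from $(0,\mu_0)$ to the axis $\nu=0$. Along it, $B$ decreases from $\beta_1$ to $0$, and we let $(\lambda,\mu)$ be the point with $B=\beta$. Then $\lambda>0$ and $0<\mu<\mu_0$.

In both cases, $\lambda$ minimizes $f(\cdot,\mu)$ and $\mu$ maximizes $f(\lambda,\cdot)$. Unless stated otherwise, $t$, $s$, $\Psi$, $G$, and "wrong" refer to $(\lambda,\mu)$. We put $v=f(\lambda,\mu)=\lambda\beta+\mathbb E[t^+;\,s\le0]$. Note that the region $\{|s|\le r\}$ has volume at most $Cr$, and at most $Crr'$ within a $q$-interval of length $r'$.

The continuous minimum of $\Psi$ under the budget constraint is $\max_\nu\Lambda(\lambda,\nu)$, and rounding down its one fractional variable costs at most 1. For bounded $\nu$, the concave function $\Lambda(\lambda,\cdot)$ has slope $n(A-\alpha)\pm Cn\eta$, so it is maximized within $C\eta$ of $\mu$. Hence

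$$\Lambda(\lambda,\nu)\ge\mathrm{OPT}-1-Cn(|\nu-\mu|+\eta)^2\qquad\text{for }\nu\in[\mu/2,2\mu]. \tag{8}$$

**Lemma 1.** *Let $\beta\ne\beta_1$. Then $|\mathrm{OPT}-nv|\le Cn\eta$, and every policy within the budget satisfies*
$$\Phi(x)\ge\mathrm{OPT}+c\,G(x)+cn(\ell_x-\lambda)^2-Cn\eta .$$

**Proof.** Taking $\nu=\mu$ in (8) gives $\mathrm{OPT}\le nv+Cn\eta$. Let $\theta=\ell_x-\lambda$. We have $f(\ell_x,\mu)\ge v$, and $\partial_\nu f(\ell_x,\mu)$ has the sign of $-\theta$ and size at least $c|\theta|$. For $\nu=\mu-c'\theta$ with a small constant $c'$, it follows that $f(\ell_x,\nu)\ge v+c\theta^2$.

Let $G'$ be the value of $G(x)$ for the multipliers $(\ell_x,\nu)$. By (6) and (7),
$$\Phi(x)\ge nv+cn\theta^2+G'-Cn\eta .$$
The change of multipliers moves each $s_j$ by at most $C|\theta|$. Items with $|s_j|>2C|\theta|$ therefore keep their sign and at least half of $|s_j|$. By (5), the other items contribute $O(n\theta^2+L)$ to $G(x)$. Thus $G(x)\le2G'+O(n\theta^2+L)$, and both claims follow. □

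## 3. Lower Bounds

In this section, $\beta<\beta_1$. We first introduce a class of cuts that contains (1)–(3) and prove the three lower bounds in the first column of Table 1. We then turn to modified and lifted cuts without dominance.

### 3.1. Exchange Cuts

**Definition 2.** For $q(S)\le q_0$, let $\Phi_S(x)$ be the largest profit of a set of available items that can be mapped injectively into $S$, each to an item of at least the same weight. An *exchange cut* is an inequality $w\ge g(x)$ with $g$ affine and $g\le\Phi_S$ on $\{0,1\}^n$ for some $S$.

Exchange cuts are valid because $\Phi_S\le\Phi$. The right-hand sides of (1)–(3) have one term for each *slot*, that is, for each pair $\{i_k,j_k\}$ and each unpaired item of $S$. At a binary point, this term is at most the largest profit of an available item in the slot, or zero if there is none. Hence (1)–(3) are exchange cuts.

**Lemma 2.** *Fix any multipliers, and let the policies $x,x'$ differ on the set $J$. At their midpoint, the right-hand side of a cut is at most*
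$$\tfrac12\big(\Psi(x)+\Psi(x')\big)-\tfrac12\sum_{j\in J}\min\{t_j^+,\phi(q_j)\}.$$
*Here $\phi(q)=\ell q$ for interdiction cuts, and for exchange cuts*
$$\phi(q)=\min\Big\{\ell q,\ \min_i\big(|t_i|+\ell|q-q_i|\big)\Big\}.$$

**Proof.** At a point $\bar z$, the right-hand side of (1) is at most $\ell q_0+\sum_j(d_j\bar z_j-\ell q_j)^+$. For $\bar z_j=1/2$, the summand equals $\frac12(t_j-\ell q_j)^+$. This proves the first case.

For any nonnegative nondecreasing function $\theta$, we have
$$\Phi_S(x)\le\sum_{i\in S}\theta(q_i)+\sum_j(d_j-\theta(q_j))^+z_j .$$
Both functions $\ell q\pm\phi(q)$ are of this kind. The midpoint of $z$ and $z'$ is also the midpoint of $\max(z,z')$ and $\min(z,z')$. Apply the bound with the plus sign to the maximum and with the minus sign to the minimum, and average.

The sums over $S$ contribute at most $\ell q_0$. An item available in both policies contributes $\frac12[(t_j-\phi(q_j))^++(t_j+\phi(q_j))^+]$, which equals $t_j^+$ because $\phi(q_j)\le|t_j|$. An item of $J$ contributes $\frac12(t_j-\phi(q_j))^+$. □

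For exchange cuts, the total gain from Lemma 2 will only be a constant. We therefore need to know OPT more precisely than in Lemma 1.

**Lemma 3.** *There are multipliers $(\hat\lambda,\hat\mu)\in(n^{-2}\mathbb Z)^2$, at distance $o(1)$ from $(\lambda,\mu)$, such that $\Lambda(\hat\lambda,\hat\mu)\le\mathrm{OPT}+o(1)$ and the unused budget of their threshold policy lies in $[0,CL]$.*

**Proof.** Let $x$ be optimal. Lemma 1 gives $\ell_x=\lambda+o(1)$. Let $\hat\lambda$ be the grid value nearest to $\ell_x$, and let $\hat\mu$ be the least grid value whose threshold policy is within the budget. By (5), $\hat\mu=\mu+o(1)$ and the unused budget is at most $CL$.

In the rest of the proof, we use the multipliers $(\ell_x,\hat\mu)$. By (6), $\Psi(x)\ge\Lambda(\hat\lambda,\hat\mu)+G(x)-o(1)$. If $G(x)\ge1$, then (7) finishes the proof.

Suppose that $G(x)<1$. The integral part $S$ of the follower's greedy fractional solution has profit $\Psi(x)-\ell_xr$, where $r=q_0-q(S)\le\min\{1,1/\ell_x\}$. Put $\xi=n^{-1/4}$. If $r\le2\xi$, we are done. Otherwise, the region
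$$a\ge1/2,\qquad r-\xi\le q\le r,\qquad -\ell_x\xi\le t<0$$
contains $\Omega(\sqrt n)$ items, none of them in $S$. Interdicting one of them adds at least $\hat\mu/2$ to $G(x)$, so some are available. Adding such an item to $S$ shows that $\Phi(x)\ge\Psi(x)-2\ell_x\xi$. □

### 3.2. Lower Bounds for General Trees

We construct many policies, no two of which can lie in the same closed leaf. Midpoint arguments of this kind appear in Kaibel and Weltge (2015) and Dey et al. (2023b).

**Theorem 1.** *Let $\beta<\beta_1$. W.h.p., every general tree with closed leaves has*

1. *$2^{\Omega(n)}$ leaves in setting $\emptyset$;*
2. *$2^{\Omega(n^{2/3})}$ leaves in setting $\mathsf D$;*
3. *$2^{\Omega(\sqrt n)}$ leaves when all dominance inequalities and all exchange cuts are used.*

**Proof.** We use the multipliers of Lemma 3. Let $\rho=1/(4(1+\lambda+\mu))$, and choose parameters as follows.

| Case | $\epsilon$ | $M$ | $\gamma$ |
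|---|---|---|---|
| 1 | $\rho$ | $n$ | $\rho\min\{\lambda,\mu\}/2$ |
| 2 | $n^{-1/3}$ | $n^{2/3}$ | $\rho\min\{\lambda,\mu\}/2$ |
| 3 | $n^{-1/2}$ | $n^{1/2}$ | $\epsilon\min\{1,\lambda\}/2$ |

Put $\sigma=\epsilon\min\{1,\lambda,\mu\}/200$, so that $\sigma\le\gamma/100$. For a constant $\zeta\in(0,\rho]$, an item has *type* $(\zeta,\pm)$ if $a\in[\zeta,2\zeta]$, $q\in[\rho,2\rho]$, and $0<\pm s\le\sigma$. In Cases 1 and 2, we only use $\zeta=\rho$.

We claim that w.h.p. each type has $\Omega(M)$ *good* items, where good means the following:

- If $j$ has type $(\rho,+)$, then $\min\{t_j^+,\phi(q_j)\}\ge\gamma$.
- In Cases 2 and 3, $j$ is comparable under dominance with no other item that has $|s|\le\sigma$.

In Cases 1 and 2, the first condition is automatic, so Case 1 follows from (5). In the other cases, we form $\Theta(M)$ disjoint regions $R$ with subregions $R'$, all of volume $\Theta(1/n)$.

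In Case 2, pack $[\zeta,2\zeta]\times[\rho,2\rho]$ with squares of side $3\epsilon$. Let $R$ consist of the points above a square with $|s|\le\epsilon$, and $R'$ of the points of the given type above its central square of side $\epsilon$.

In Case 3, pack $[\rho,2\rho]$ with $q$-intervals of length $3\epsilon$. Let $R$ consist of the points over an interval with $|s|\le\epsilon$ or $|t|\le\epsilon$, and $R'$ of the points of the given type over its middle third.

Call $R$ *successful* if it contains exactly one item $j$, and $j\in R'$. Such an item is good. Indeed, if $i$ is comparable with $j$ and $|s_i|\le\sigma$, then
$$|t_i^+-t_j^+|+\hat\mu|a_i-a_j|=|s_i-s_j|\le2\sigma .$$
As $t_j$ is bounded away from zero, $t_i>0$, and thus $|t_i-t_j|\ge\hat\lambda|q_i-q_j|$. It follows that $i\in R$, so $i=j$. In Case 3, moreover, every item $i$ has $|t_i|>\epsilon$ or $|q_i-q_j|\ge\epsilon$, so $\phi(q_j)\ge\gamma$.

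For fixed multipliers and a Poisson process of intensity $n$, the regions succeed independently with probability bounded below. Hence $\Omega(M)$ of them succeed, except with probability $e^{-\Omega(M)}$. Conditioning on exactly $n$ points costs a factor $O(\sqrt n)$, and there are $O(n^4)$ possible values of $(\hat\lambda,\hat\mu)$. This proves the claim.

Choose a set $N_0$ of $m=\Theta(M)$ good items of type $(\rho,+)$ and a set $N_1$ of $3m$ good items of type $(\rho,-)$. As $m\gamma\ge c$, we can fix $\zeta$ with $2\hat\mu\zeta\le m\gamma/100$. Let $N_2$ consist of $\lceil1/\zeta\rceil$ further good items of type $(\zeta,-)$.

For $J\subseteq N_0$, define $x^J$ as follows. Start from the threshold policy and make the items of $J$ available. Then scan $N_1$ and afterward $N_2$, interdicting each item that fits in the budget.

The unused budget before the scan is at most $2\rho m+CL<a(N_1)$. It is thus below $2\rho$ after $N_1$, and below $2\zeta$ after $N_2$. By (6) and Lemma 3,
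$$\Psi(x^J)\le\mathrm{OPT}+o(1)+2\hat\mu\zeta+5m\sigma\le\mathrm{OPT}+0.06\,m\gamma+o(1).$$

In Cases 2 and 3, $x^J$ satisfies (4). To see this, suppose that $i$ dominates $j$ with $x^J_i=0$ and $x^J_j=1$. Then $-\sigma\le s_j\le s_i\le\sigma$. Since the threshold policy satisfies (4), one of the two items was changed and is therefore good, a contradiction.

By the Gilbert–Varshamov bound, $N_0$ has $2^{\Omega(m)}$ subsets with pairwise symmetric differences of size at least $m/4$. By Lemma 2, all cuts at the midpoint of two of the corresponding policies have right-hand side at most
$$\mathrm{OPT}+(0.06-0.125)\,m\gamma+o(1)<\mathrm{OPT}.$$
Every policy satisfies the branching constraints of some leaf. A leaf containing two of these policies contains their midpoint and is not closed. □

### 3.3. Modified and Lifted Cuts Without Dominance

For branching on variables, a linear gap at the root suffices.

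**Lemma 4.** *Let $\mathsf D\notin\mathcal F$. Suppose that some $\bar x\in[0,1]^n$ has $a^T\bar x\le a_0+o(n)$, and that all cuts have right-hand side at most $\mathrm{OPT}-cn$ at $\bar x$. Then $T_{\mathcal F}=2^{\Theta(n)}$.*

**Proof.** The coefficients of (1)–(3) lie in $[-1,1]$. Multiplying $\bar x$ by $1-c/3$ leaves linear slack in both the budget and the objective. For a small constant $c'$, we can then overwrite any $c'n$ coordinates and still have a feasible point of value below OPT. All leaves therefore have depth at least $c'n$. The upper bound is complete enumeration. □

**Theorem 2.** *Let $\beta<\beta_1$ and $\mu<1$. Then $T_{\mathsf{ML}}=2^{\Theta(n)}$ w.h.p. The condition $\mu<1$ holds if $\alpha\ge1/6$ or $\alpha=\beta>1/72$.*

**Proof.** Let $\psi(q)=\frac12\min\{\lambda q,(1-\mu-\lambda q)^+\}$ and $\theta_k(q)=\lambda q+k\psi(q)$ for $k=-1,0,1$. These three functions are nondecreasing and at least $\psi$. Where $\psi>0$, they lie in $[0,1-\mu]$. Let $x^k$ interdict the items with $d_j>\theta_k(q_j)+\mu a_j$, and let $\bar x$ be the average of the three policies.

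For $\theta\in[0,1-\mu]$, the quantity $\mathbb E[a;\,d>\theta+\mu a]$ is affine in $\theta$, and $\mathbb E[(d-\theta)^+;\,d\le\theta+\mu a]$ is constant. Hence $a^T\bar x=a_0+o(n)$, and
$$V:=\lambda q_0+\tfrac13\sum_k\sum_j(d_j-\theta_k(q_j))^+z_j^k=nv+o(n).$$

Fix a cut (1), (2), or (3). For a slot whose member in $S$ has weight $Q$, define its *slack* at $k$ as
$$\theta_k(Q)+\sum_{j\in\text{slot}}(d_j-\theta_k(q_j))^+z_j^k-\max_{j\in\text{slot}}d_jz_j^k\ \ge0 .$$
An item in no slot has slack $(d_j-\theta_k(q_j))^+z_j^k$. The right-hand side at $\bar x$ is at most $V$ minus one third of the sum of all slacks.

For a small constant $\tau$, there are $\Omega(n)$ items $j$ with $\psi(q_j)\ge2\tau$, $\tau/2\le t_j\le\tau$, and $-\tau\le s_j\le0$. Such an item is interdicted in $x^{-1}$ only. If it is in no slot, its slack at $0$ is at least $\tau/2$. If its slot has no item available in $x^{-1}$, the slack at $-1$ is at least $2\tau$.

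Otherwise, the slot is $\{i,j\}$, with $i$ available in all three policies. If $d_i\ge d_j$, the slack at $0$ is at least $t_j\ge\tau/2$. If $d_i<d_j$, the slack at $1$ is at least $\psi(q_j)-t_j\ge\tau$. The total slack is thus $\Omega(n)$, and Lemma 4 applies.

If $\alpha\ge1/6$, then $\mu<\mu_0\le1$. Finally, suppose that $\alpha=\beta$ and $\mu\ge1$, so that $A(\lambda,1)\ge\alpha\ge B(\lambda,1)$. For $\lambda\le1$, this is impossible because $A(\lambda,1)\le\frac16-\frac\lambda8<\frac14-\frac{\lambda^2}8=B(\lambda,1)$. For $\lambda\ge1$, it reads $\frac1{24\lambda}\ge\alpha\ge\frac1{8\lambda^2}$, which forces $\lambda\ge3$ and $\alpha\le1/72$. □

## 4. Upper Bounds

In this section, we construct trees that match Theorem 1. At a node, $U$ is the set of free items, $F$ is the set of items fixed to $x_j=0$, and $W$ is the set of items fixed to their wrong value. We write $G=\sum_{j\in W}|s_j|$.

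Let $x$ be the policy that interdicts exactly the items fixed to one. If the node is feasible, then $x$ is within the budget, and the cut (1) for a best response to $x$ shows that

$$\text{the LP value is at least }\Phi(x)-|U|. \tag{9}$$

A branching is *forced* if one child is infeasible. If every path takes the wrong value in at most $m\ge1$ unforced branchings, then the tree has $n^{O(m)}$ nodes. Indeed, the path to a feasible node is determined by its length and the positions of these branchings.

### 4.1. Dominance Inequalities

In the coordinates $u=(1-a,1-q,d)$, dominance is the componentwise order. The next bound reflects the fact that a random three-dimensional order has width $\Theta(n^{2/3})$ (Brightwell 1992).

**Theorem 3.** *W.h.p., $T_{\mathsf D}\le2^{O(n^{2/3})}$.*

**Proof.** Divide the cube into $k^3$ equal cells, where $k=\lceil n^{1/3}\rceil$. The cells form at most $3k^2$ *diagonals* in direction $(1,1,1)$. An item dominates all items in lower cells of its diagonal.

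Given a policy satisfying (4), take the upward closure of the set of cells that contain an interdicted item. There are at most $4^{k^2}$ upward closed sets of cells, since each of the $k$ layers is described by a lattice path. The closure determines the policy except in its lowest cell on each diagonal. These cells have total volume at most $3/k$. The expected number of policies satisfying (4) is therefore at most $4^{k^2}(1+3/k)^n=2^{O(n^{2/3})}$, and Markov's inequality gives such a bound w.h.p.

Now branch on all variables in a fixed order. Rounding down a feasible point of a node gives a policy in that node that satisfies (4). Hence the number of feasible nodes at each depth obeys the same bound. □

### 4.2. Closing a Node with One Lifted Cut

For the rest of Section 4, $\beta<\beta_1$. Suppose that a free item $j$ is paired in (3) with an item of $F$ that has about the same weight and has profit about $d_j-\nu a_j$. The coefficient of $z_j$ is then about $\nu a_j$, so it cancels against $\nu$ times the budget constraint. Fractional values of $x_j$ then gain almost nothing. The following lemma provides such pairs.

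We use the minimax matching theorem of Leighton and Shor (1989), in the form given by Talagrand (2014, Chapter 4). For every $n$, there is a fixed set of $n$ points in the unit square with the following property. With probability at least $1-C\exp(-L^{3/2}/C)$, a sample of $n$ independent uniform points can be perfectly matched to this set with all distances at most $CL^{3/4}/\sqrt n$.

**Lemma 5.** *W.h.p., for every $\nu\in(\mu+\eta\mathbb Z)\cap[0,2\mu]$, there is a permutation $\pi$ of the items such that, whenever $q_j<1-\eta$ and $d_j\ge\nu a_j$,*
$$q_j\le q_{\pi(j)}\le q_j+2\eta,\qquad |d_{\pi(j)}-(d_j-\nu a_j)|\le\eta. \tag{10}$$

**Proof.** The points $(q_j,d_j)$ form a uniform sample in the square. So do the points $(q_j+\eta,\ d_j-\nu a_j)$ taken modulo 1. Match each sample to the fixed set within distance $\eta/2$, and compose the two matchings. A union bound covers the $O(1/\eta)$ values of $\nu$. □

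**Definition 3.** A node is *$\delta$-regular* if the following conditions hold:

- (R1) Every item with $|s_j|\le\delta/4$ is free.
- (R2) The set $X=\{j\in U:|s_j|>\delta\}$ has at most $n\delta^2$ items. For every $r>0$, at most $n\delta r$ of them have $q_j\ge1-r$.

Put $\epsilon=\delta^2+\eta$ and $G_\delta=L^6n\delta\epsilon$. Note that $G_{2\delta}\le8G_\delta$.

**Lemma 6.** *Assume the conclusion of Lemma 5, and let $L^7\eta\le\delta\le L^{-7}$. Every $\delta$-regular node with $G_\delta\le G\le8G_\delta$ is closed in setting $\mathsf L$.*

**Proof.** The range of $\delta$ gives $L^6\epsilon\le2\delta/L$ and $G_\delta\ge L^{15}$.

*Step 1: the multiplier.* By (R1), $|W|\le4G/\delta\le32L^6n\epsilon$. For $|\nu-\mu|\le\delta/8$, write $s_j'=t_j^+-\nu a_j$. For a fixed item, $s'_j$ has the sign of $s_j$, and $|s_j'|\ge|s_j|/2$. Define
$$F^+=\{j\in F:t_j>0\},\qquad \bar S=F^+\cup\{j\in U:s_j'\le0<t_j\}.$$
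The set $\bar S$ differs from $\{j:s_j'\le0<t_j\}$ only on $W$, in a way that does not depend on $\nu$. Thus $q(\bar S)=nB(\lambda,\nu)+\omega\pm Cn\eta$ for a fixed $\omega$ with $|\omega|\le|W|$.

Since $B(\lambda,\mu)=\beta$ and $\partial_\nu B\in[c,C]$, we can choose $\nu\in\mu+\eta\mathbb Z$ with $|\nu-\mu|\le CL^6\epsilon=o(\delta)$ and $|q(\bar S)-q_0|\le Cn\eta$. By (8),
$$\Lambda(\lambda,\nu)\ge\mathrm{OPT}-1-CnL^{12}\epsilon^2\ge\mathrm{OPT}-CG/L. \tag{11}$$

*Step 2: the pairs.* Among the free items with $t_j>0$, let $U_1$ contain those with $q_j>1-L^5\epsilon$, and let $U_2$ contain those with $t_j\le2L^2\delta$. Let $P$ contain the remaining ones. By (5) and (R2),
$$|U_1|\le CL^5n\delta\epsilon\le CG/L,\qquad |U_2|\le CL^2n\delta^2 .$$
We give each $j\in P$ its own partner $p(j)\in F$ with $q_{p(j)}\ge q_j$ and $d_{p(j)}<d_j$.

Let $P_1$ consist of the $j\in P$ with $|s_j|\le\delta$, $d_j\ge\nu a_j$, and $\pi(j)\in F$. For these items, put $p(j)=\pi(j)$. By (10), $t_{p(j)}=s_j'\pm C\eta$, so $|t_{p(j)}|\le2\delta$. Also $d_{p(j)}<d_j$, because $\nu a_j=t_j-s_j'>\eta$.

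We next bound the size of $P_2=P\setminus P_1$. At most $n\delta^2$ of its items lie in $X$. Those outside $X$ with $d_j<\nu a_j$ satisfy $\lambda q_j<-s_j'\le2\delta$, so there are at most $Cn\delta^2$ of them.

For every other $j\in P_2$, the item $i=\pi(j)$ has $|t_i|\le2\delta$ and $i\notin F$. Put $\tau=L^3\sqrt\epsilon$. At most $Cn\delta\tau$ such items have $a_i\le\tau$. The others have $s_i\le-\mu\tau/2<-\delta$, so they lie in $X$ or $W$ and number at most $n\delta^2+CG/\tau$. In total,
$$|P_2|\le CL^3n\delta\sqrt\epsilon .$$

Process $P_2$ in order of decreasing weight. For $j\in P_2$, let $r=\min\{\delta,1-q_j\}\ge L^5\epsilon$, and consider the region
$$a\ge1/2,\qquad q_j\le q\le q_j+r,\qquad 2\delta<t\le L^2\delta .$$
Since $t_j>2L^2\delta$, its points have $0\le d<d_j$. It therefore contains at least $cL^2n\delta r$ items. All of them have $s\le-\mu/4$, and none lies in $p(P_1)$. At most $CG\le CLn\delta r$ of them are in $W$.

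By (5) and (R2), at most $Cn\delta r$ free items have weight in $[q_j,q_j+r]$. This bounds the number of free items in the region. It also bounds the number of its items already assigned to members of $P_2$, because those members have weights in the same interval. Hence the region contains an unassigned item of $F$, which we take as $p(j)$.

*Step 3: the follower solution.* Let $S_0=F^+\cup p(P)$. If $j\in P_1$ and $|s_j'|>C\eta$, then $p(j)\in S_0\setminus F^+$ exactly when $j\in\bar S$. The weights of $j$ and $p(j)$ differ by at most $2\eta$. Comparing $S_0$ with $\bar S$ gives
$$|q(S_0)-q_0|\le Cn\eta+|U_1|+|U_2|+|P_2|\le CK,\qquad K:=n\eta+L^3n\delta\sqrt\epsilon=o(n\delta).$$

Consider the items with $a\ge1/2$, $c\le q\le2c$, and $L^2\delta<|t|\le2L^2\delta$, where $c$ is small. For each sign of $t$, there are at least $cn\delta$ of them. All but $|X|+CG=o(n\delta)$ lie in $F$, and none is a partner.

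By deleting $O(K)$ such items with $t>0$, or adding $O(K)$ with $t<0$, we turn $S_0$ into a set $S$ with $p(P)\subseteq S\subseteq F$ and $q_0-1\le q(S)\le q_0$. This lowers $t(S_0)$ by at most $CL^2\delta K\le CG/L$. As $d(S)=\lambda q(S)+t(S)$, we obtain
$$d(S)\ge\lambda q_0+\sum_{j\in F}t_j^+-\sum_{j\in P}t_{p(j)}^--CG/L, \tag{12}$$
where $t^-=\max\{-t,0\}$.

*Step 4: the bound.* At this node, the lifted cut for $S$ and the pairs $(p(j),j)$ reads
$$w\ge d(S)+\sum_{j\in P}(d_j-d_{p(j)})z_j .$$
Add $0\ge\nu(a^Tx-a_0)$, use (12), and minimize over each free variable:
$$w\ge\lambda q_0-\nu a_0+\sum_{j\notin U}(t_j^+z_j+\nu a_jx_j)+\sum_{j\in P}\Big[\min\{d_j-d_{p(j)},\nu a_j\}-t_{p(j)}^-\Big]-CG/L .$$
We compare each item's contribution with its term $\Lambda_j=\min\{t_j^+,\nu a_j\}$ in $\Lambda(\lambda,\nu)$.

- A fixed item contributes $\Lambda_j$, plus $|s_j'|\ge|s_j|/2$ if it is in $W$.
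- Each of the at most $Cn\delta$ items of $P_1$ contributes at least $\nu a_j-(s_j')^--C\eta=\Lambda_j-C\eta$.
- An item of $P_2$ has $t_{p(j)}>0$ and $d_j-d_{p(j)}\ge t_j-2L^2\delta$, so it contributes at least $\Lambda_j-2L^2\delta$.
- The other free items contribute zero. They have $\Lambda_j\le1$ in $U_1$, $\Lambda_j\le2L^2\delta$ in $U_2$, and $\Lambda_j=0$ otherwise.

The total shortfall is at most $Cn\delta\eta+2L^2\delta(|P_2|+|U_2|)+|U_1|\le CG/L$. With (11), we conclude that $w\ge\mathrm{OPT}+G/2-CG/L\ge\mathrm{OPT}$. □

### 4.3. Combining Dominance and Lifting

Dominance inequalities allow us to reach regular nodes with few unforced wrong choices.

**Lemma 7.** *Let $\delta\ge0$ and $0<h\le1$. In setting $\mathsf D$, starting from any node, one can branch on items with $|s_j|>\delta/4$ so that each path has at most $CL^4/h^2$ unforced wrong choices. At each feasible leaf, the set $X'$ of free items with $|s_j|>\delta/2$ satisfies the following:*

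- *(a) For every $r>0$, at most $Cnhr$ of its items have $q_j\ge1-r$.*
- *(b) If $h\le c\delta$, then $|X'|\le Ch|W|/\delta$.*

**Proof.** Form cells and diagonals as in Section 4.1, but now use cubes of side $h$ in the coordinates $\ln(u_i/(1-u_i))$. At most $C(L/h)^2$ diagonals contain items. The Jacobian of the inverse change of coordinates is $\prod_iu_i(1-u_i)$. Hence moving $m\le1/h$ steps along a diagonal changes the volume of a cell by a factor of at most $e^3$. It changes each $u_i$ by at most $mh$, and by a factor of at most $e$.

Call a cell *heavy* if its volume is at least $L^2/n$. By (5), any other cell has at most $2L^2$ items.

On each diagonal, branch on the free items with $s_j>\delta/2$, from the top cell downward, until one receives the wrong value $0$. If its cell is heavy, call the cell a *stop* and leave its remaining items free. Otherwise, finish branching on the free items of that cell with $s_j>\delta/2$. Then branch on all free items with $s_j>\delta/4$ in lower cells, which (4) forces to $0$.

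Treat the items with $s_j<0$ symmetrically, from the bottom upward. This gives at most $CL^2$ unforced wrong choices and at most two stops per diagonal. At a feasible leaf, $X'$ is contained in the stops.

If a stop meets $\{1-q\le r\}$, then $\lfloor1/h\rfloor$ consecutive cells starting from it lie in $\{1-q\le e^2r\}$ and have comparable volumes. The total volume of such stops is therefore at most $Chr$. As they are heavy, (5) gives (a).

A stop contains an item with $|s_j|>\delta/2$, and $s$ is Lipschitz. In the next $\lfloor c\delta/h\rfloor$ cells of the scan, $s$ thus has the same sign and $|s|>\delta/4$. All items of these cells are in $W$. By (5), each of these cells has at least a constant fraction of the number of items in the stop. Different stops give disjoint sets of items, which proves (b). □

**Theorem 4.** *Let $\beta<\beta_1$. W.h.p., $T_{\mathsf{MDL}}\le T_{\mathsf{DL}}\le\exp\big(O(\sqrt n\,\ln^{19}n)\big)$.*

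**Proof.** Let $\delta_0=L^{-7}$. Apply Lemma 7 at the root with $\delta=0$ and $h=L^{-16}$. By (a) with $r=1$, every feasible leaf has $|U|\le CnL^{-16}$. By (9) and Lemma 1, its LP value is at least $\mathrm{OPT}+cG-CnL^{-16}$. It is therefore closed if $G\ge G_{\delta_0}$, because $G_{\delta_0}\ge nL^{-15}$.

At each remaining leaf, forget the fixings of the items with $|s_j|\le\delta_0/4$. This is harmless, since a tree that closes a relaxed node yields one for the original node. By (a), the relaxed node is $\delta_0$-regular.

We now halve $\delta$ repeatedly, maintaining that each open leaf is $\delta$-regular with $G\le8G_\delta$. While $\delta\ge L^7\eta$, we proceed as follows.

- If $\delta^2>\eta$, apply Lemma 7 with $h=\delta/L^7$.
- If $\delta^2\le\eta$, branch on all free items with $|s_j|>\delta/2$.

In either case, stop at any node with $G\ge G_\delta$. All nodes of this stage are $\delta$-regular, and one branching adds only $O(1)$ to $G$. Lemma 6 therefore closes the nodes at which we stop.

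The other feasible leaves have $G<G_\delta\le8G_{\delta/2}$ and $|W|\le4L^6n\epsilon$. They are $(\delta/2)$-regular. This is clear in the second case. In the first case, it follows from (a) and from (b), which gives $|X'|\le Cn\delta^2/L$.

The number of unforced wrong choices on a path of this stage is at most $CL^{18}/\delta^2\le CL^{17}\sqrt n$ in the first case. In the second case, it is at most $4L^6n\epsilon+1\le CL^7\sqrt n$. Each of the $O(L)$ stages thus multiplies the size of the tree by $\exp(O(L^{18}\sqrt n))$.

Once $\delta<L^7\eta$, only $O(L^8\sqrt n)$ items are free, and we enumerate them. □

## 5. Large Follower Capacities

Caprara et al. (2016) observed that instances with large capacities are easy in practice. We show that the capacity at which trees become polynomial depends on the setting. In this section, $(\lambda,\mu)=(0,\mu_0)$.

We use the theorem of Dyer and Frieze (1989), as stated in Dey et al. (2023a, Theorem 2). For every $\varepsilon>0$, the integrality gap $\Gamma$ of the knapsack problem $\max\{d^Tx:a^Tx\le\alpha n,\ x\in\{0,1\}^n\}$ is at most $C_\varepsilon L^2/n$ with probability at least $1-\varepsilon$. The counting argument below follows Dey et al. (2023a) and Borst et al. (2023).

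**Theorem 5.** *If $\beta_1<\beta<\beta_2$, then $T_\emptyset=2^{\Theta(n)}$ w.h.p. If $\beta>\beta_2$, then $T_\emptyset$ is polynomial. If $\beta>\beta_1$, then $T_{\mathsf D}$ is polynomial.*

**Proof.** Let $\beta_1<\beta<\beta_2$. Put $\omega=-\partial_\nu A(0,\mu_0)>0$, and choose $\theta$ with $\beta-\beta_1<\theta\omega\mu_0<\beta_2-\beta_1$. For a small constant $\ell>0$, let $\nu=\mu_0-\theta\ell$. Set $\bar x_j=(1-\ell q_j/d_j)^+$ if $d_j>\nu a_j$, and $\bar x_j=0$ otherwise.

At $\bar x$, each cut (1) has right-hand side at most $\ell q_0+\sum_{j:\,d_j\le\nu a_j}(d_j-\ell q_j)^+$. As $\ell\to0$, the expectations of this bound and of $a^T\bar x$, divided by $n$, are
$$v+\ell(\beta-\beta_1-\theta\omega\mu_0)+o(\ell)\qquad\text{and}\qquad\alpha+\ell\big(\theta\omega-(\beta_2-\beta_1)/\mu_0\big)+o(\ell).$$
Here we used $\mu_0\,\mathbb E[aq/d;\,d>\mu_0a]=\beta_2-\beta_1$. Both linear coefficients are negative, so the law of large numbers and Lemma 4 prove the first claim.

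For the other claims, let $\hat\mu=\mu_0+o(1)$ maximize $\Lambda(0,\cdot)$. Since $\Phi(x)\le d^Tz$, we have $\mathrm{OPT}\le\Lambda(0,\hat\mu)+\Gamma$. For a small constant $\kappa>0$, put $b_j=\min\{d_j,(1+\kappa)\hat\mu a_j\}$ and $r_j=|b_j-\hat\mu a_j|$.

Suppose that the cuts imply $w\ge b^Tz$ at some node. Adding $\hat\mu$ times the budget constraint shows that a descendant is closed once its wrong fixings, taken with respect to $(0,\hat\mu)$, have $\sum r_j\ge\Gamma$. By (5), at most $C(nr+L)$ items have $r_j\le r$, for every $r\ge0$. Hence $\sum_je^{-r_jn/L}\le CL$, and the number of sets with $\sum r_j<\Gamma$ is at most
$$e^{\Gamma n/L}\prod_j\big(1+e^{-r_jn/L}\big)\le n^{C_\varepsilon+C}.$$
Branching in any fixed order therefore closes the node with a polynomial tree.

If $\beta>\beta_2$ and $\kappa$ is small, then w.h.p. the vector $y_j=b_j/d_j$ satisfies $q^Ty\le q_0-1$. Each vertex of $\{y\in[0,1]^n:q^Ty\le q_0-1\}$ has at most one fractional entry, and both of its roundings fit in the knapsack. Thus $w\ge b^Tz$ is a convex combination of cuts (1), and the second claim follows.

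Finally, let $\beta>\beta_1$, and use the equal cells of Section 4.1 with a large constant $k$. On each diagonal, branch on the items from the bottom upward until one is set to $1$. Leave the rest of its cell free, and branch on the items in higher cells, which are forced to $1$. This tree has $n^{O(k^2)}$ nodes, and its feasible leaves have $|U|\le Cn/k$.

Consider such a leaf and the policy $x$ in (9). The threshold policy leaves total weight $\beta_1n+o(n)$ available. If $q^Tz>q_0$, then $x$ has $\Omega(n)$ wrong values, so $G(x)\ge cn$ with $c$ independent of $k$. Lemma 1 and (9) close the leaf when $k$ is large. If $q^Tz\le q_0$, the cut (1) for all available items implies $w\ge b^Tz$ throughout the leaf, and the preceding argument applies. □

## 6. Conclusions

For uniform random KIP instances with $\beta<\beta_1$, the logarithm of the smallest tree size has order $n$ with interdiction cuts and order $n^{2/3}$ with dominance inequalities. With lifted cuts as well, it has order $\sqrt n$ up to logarithmic factors. Improving on the last exponent requires inequalities beyond dominance and one-for-one exchanges, even if general disjunctions are allowed.

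Several cases remain open. We have not removed the logarithmic factors in Theorem 4, nor determined the exponent for setting $\mathsf{MD}$, or for setting $\mathsf{ML}$ when $\mu\ge1$. It would also be useful to know whether a practical branching rule attains our upper bounds, and how the exponents change for multidimensional knapsacks.

### References

Borst S, Dadush D, Mikulincer D (2023) Integrality gaps for random integer programs via discrepancy. *Proc. ACM-SIAM Sympos. Discrete Algorithms*. arXiv:2203.11863.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Brightwell G (1992) Random $k$-dimensional orders: Width and number of linear extensions. *Order* 9:333–342.

Caprara A, Carvalho M, Lodi A, Woeginger GJ (2014) A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24(2):823–838.

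Caprara A, Carvalho M, Lodi A, Woeginger GJ (2016) Bilevel knapsack with interdiction constraints. *INFORMS J. Comput.* 28(2):319–333.

Chen L, Wu X, Zhang G (2022) Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

Chvátal V (1980) Hard knapsack problems. *Oper. Res.* 28(6):1402–1411.

Della Croce F, Scatamacchia R (2020) An exact approach for the bilevel knapsack problem with interdiction constraints and extensions. *Math. Programming* 183:249–281.

DeNegre S (2011) Interdiction and discrete bilevel linear programming. PhD thesis, Lehigh University, Bethlehem, PA.

Dey SS, Dubey Y, Molinaro M (2023a) Branch-and-bound solves random binary IPs in polytime. *Math. Programming* 200. arXiv:2007.15192.

Dey SS, Dubey Y, Molinaro M (2023b) Lower bounds on the size of general branch-and-bound trees. *Math. Programming* 198. arXiv:2103.09807.

Dey SS, Molinaro M, Xu J (2026) Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

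Dyer ME, Frieze AM (1989) Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.* 14(1):162–176.

Fischetti M, Ljubić I, Monaci M, Sinnl M (2019) Interdiction games and monotonicity, with application to knapsack problems. *INFORMS J. Comput.* 31(2):390–410.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Math. Programming* 154:407–425.

Leighton T, Shor P (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9(2):161–187.

Lueker GS (1982) On the average difference between the solutions to linear and integer knapsack problems. *Applied Probability–Computer Science: The Interface*, vol. 1 (Birkhäuser, Boston), 489–504.

Talagrand M (2014) *Upper and Lower Bounds for Stochastic Processes* (Springer, Berlin).

Weninger N (2026) A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877.

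Weninger N, Fukasawa R (2025) A fast combinatorial algorithm for the bilevel knapsack problem with interdiction constraints. *Math. Programming* 210.
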